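\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tb}{\tilde\beta_{n,L}}

\begin{document}

\title{A Short Proof of the Convergence of ALMA\\ for Clustering Mixture Multilayer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
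\maketitle

\begin{abstract}
The Alternating Minimization Algorithm (ALMA) of Fan, Pensky, Yu and Zhang clusters the layers of a Mixture Multilayer Stochastic Block Model. Their main theorem says that, from a good initialization, the error of ALMA decays linearly down to the noise level. Its proof combines a long chain of perturbation bounds with a concentration theorem for sparse random tensors.

We give a short proof that rests on two elementary lemmas, one for each step of the algorithm, and on the matrix Bernstein inequality. No tensor concentration theorem is used. The sparsity condition is weaker than the original one, and the contraction factor and the error term are smaller. An example shows that the theorem must be read with the norm and the indexing of its original proof: with those of the printed statement, it is false.
\end{abstract}

\section{Introduction}\label{sec:intro}

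A multilayer network is a collection of graphs on a common set of nodes. When the layers come from different individuals or describe different relations, they need not have the same communities. The Mixture Multilayer Stochastic Block Model (MMLSBM) of \citet{jing} describes this situation. Its layers fall into a few unknown groups, and every group follows its own Stochastic Block Model.

\citet{jing} fitted the model by a regularized tensor decomposition. \citet{fan} proposed ALMA, which alternates between low-rank truncation and an orthogonal Procrustes step, and their Theorem~1 describes its local linear convergence. (We refer throughout to the arXiv version of that paper.) Later work, such as \citet{penskywang}, \citet{lyu} and \citet{wang}, analyzes other procedures for this model and its relatives. We know of no other proof of the convergence theorem for ALMA.

The original proof takes nine lemmas and an intermediate theorem, and it quotes the bound of \citet{zhou} on the spectral norm of a sparse random tensor. Two observations shorten it. First, the noise has to be estimated accurately only at the true parameter and along fixed tangent spaces. Elsewhere it is enough to know that the noise is smaller than the signal, and matrix concentration gives this. Second, the input of the Procrustes step is close to a matrix whose polar decomposition can be written down. One comparison with that matrix handles the linearization error and the noise together.

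We obtain the theorem in its whole range of parameters, including growing numbers of groups and communities, and with somewhat better bounds. One qualification is necessary. The printed theorem states the contraction in the Frobenius norm, whereas its proof works in a weighted norm. It also has an iteration index that is off by one. We prove the statements in the form derived in the original proof, and we show by an example that neither discrepancy can be removed. The bound on the limiting error holds exactly as printed.

Sections~\ref{sec:model} and~\ref{sec:alma} recall the model and the algorithm. Section~\ref{sec:theory} states the results, and Section~\ref{sec:comparison} compares the argument with earlier ones. All proofs are in Section~\ref{sec:appendix}, the Appendix.

\section{Model framework}\label{sec:model}

One observes symmetric matrices $A_1,\dots,A_L\in\{0,1\}^{n\times n}$. The entries $A_l(i,j)$, $i\le j$, $1\le l\le L$, are independent, and $\EE A_l=P_{*l}$. (Remark~\ref{rem:loops} covers networks without loops.) The layers form groups $\mathcal S_1,\dots,\mathcal S_M$ of sizes $L_1,\dots,L_M$, where $2\le M<L$, and
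\[
P_{*l}=\Theta_mB_m\Theta_m^T,\qquad l\in\mathcal S_m .
\]
Here $B_m\in[0,1]^{K_m\times K_m}$ is symmetric, and $\Theta_m\in\{0,1\}^{n\times K_m}$ is the membership matrix of $K_m$ communities of sizes $n_{m,1},\dots,n_{m,K_m}$. The parameters to be estimated are the matrix $W_*\in\R^{L\times M}$ and the tensor $\bQ_*=(Q_{*1},\dots,Q_{*M})$ given by
\[
W_*(l,m)=L_m^{-1/2}\,1\{l\in\mathcal S_m\},\qquad Q_{*m}=\sqrt{L_m}\,\Theta_mB_m\Theta_m^T .
\]

\subsection{Notations}

Put $N=n+L$, $K=\max_mK_m$ and $\dot K=\sum_mK_m$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\sigma_k(\cdot)$ for the $k$-th singular value, and $\langle\cdot,\cdot\rangle$ for the inner product of the Frobenius norm $\|\cdot\|_F$. The coordinate vectors are $e_1,e_2,\dots$. The spaces of symmetric and skew-symmetric matrices are $\Sym_n$ and $\Skew_M$, and $\cO=\{W\in\R^{L\times M}:W^TW=I\}$.

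It is convenient to treat a tensor as the linear map that combines its slices. Define $\cA,\cP,\cD:\R^L\to\Sym_n$ and $\cQ:\R^M\to\Sym_n$ by
\[
\cA u=\sum_lu_lA_l,\qquad \cQ y=\sum_my_mQ_{*m},\qquad \cP=\EE\cA=\cQ W_*^T,\qquad \cD=\cA-\cP .
\]
A superscript $*$ denotes the adjoint, so that $\cA^*B=(\langle A_l,B\rangle)_{l\le L}$. For $Y\in\R^{M\times M}$, the tensor $\bQ_*\times_1Y$ has slices $\cQ Ye_1,\dots,\cQ Ye_M$. The Gram matrix $G=\cQ^*\cQ$ has smallest eigenvalue $\sigma^2$ and condition number $\kappa_0$, which is assumed finite.

Let the columns of $U_m$ be an orthonormal basis of the range of $Q_{*m}$, and set
\[
\Pi_m^\perp=I-U_mU_m^T,\qquad T_mB=B-\Pi_m^\perp B\,\Pi_m^\perp .
\]
The map $T_m$ is an orthogonal projection, and $T_mQ_{*m}=Q_{*m}$.

\section{Alternating Minimization Algorithm (ALMA)}\label{sec:alma}

Let $\Pi_k(B)$ be a best approximation of $B$ of rank at most $k$. For $X\in\R^{L\times M}$ with thin singular value decomposition $X=U\Sigma V^T$, let $\Pi_o(X)=UV^T$. This matrix maximizes $\langle X,W\rangle$ over $W\in\cO$. Starting from $W^{(1)}\in\cO$, ALMA computes
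\begin{equation}\label{eq:alma}
Q_m^{(t+1)}=\Pi_{K_m}\big(\cA W^{(t)}e_m\big),\quad 1\le m\le M,\qquad
W^{(t+1)}=\Pi_o\big(\big[\cA^*Q_1^{(t+1)},\dots,\cA^*Q_M^{(t+1)}\big]\big).
\end{equation}
The error at iteration $t$ is $E^{(t)}=W^{(t)}-W_*$.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{The linearized iteration for the true probability tensor}\label{sec:linear}

The following objects were introduced by \citet{fan}. Let $P_{\cL_1}$ and $P_{\cL_2}$ be the orthogonal projections of $\R^{M\times n\times n}$ onto
\[
\cL_1=\{(X_1,\dots,X_M):T_mX_m=X_m\text{ for all }m\},\qquad
\cL_2=\{\bQ_*\times_1Y:Y\in\Skew_M\},
\]
and let $\kappa_H$ be the operator norm of $P_{\cL_2}P_{\cL_1}$. Since
\begin{equation}\label{eq:QY}
\sigma\|Y\|_F\le\|\bQ_*\times_1Y\|_F\le\sqrt{\kappa_0}\,\sigma\|Y\|_F,
\end{equation}
a linear map $\Phi:\Skew_M\to\Skew_M$ is defined by
\begin{equation}\label{eq:Phi}
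\bQ_*\times_1\Phi(Y)=P_{\cL_2}P_{\cL_1}(\bQ_*\times_1Y).
\end{equation}
For $E\in\R^{L\times M}$, put $Y_E=(W_*^TE-E^TW_*)/2$ and
\[
\|E\|_d^2=\lambda^2\|\bQ_*\times_1Y_E\|_F^2+\|E-W_*Y_E\|_F^2,\qquad
\lambda^{-1}=\min_{Y\in\Skew_M,\ \|Y\|_F=1}\|\bQ_*\times_1Y\|_F .
\]
The matrices $W_*Y_E$ and $E-W_*Y_E$ are orthogonal to each other. On $\cL_2$, the map $P_{\cL_2}P_{\cL_1}$ agrees with $(P_{\cL_2}P_{\cL_1})(P_{\cL_2}P_{\cL_1})^*$, which has norm $\kappa_H^2$. Together with \eqref{eq:QY}, these facts give
\begin{equation}\label{eq:dnorm}
\|E\|_F\le\|E\|_d\le\sqrt{\kappa_0}\,\|E\|_F,\qquad \|W_*\Phi(Y_E)\|_d\le\kappa_H^2\|E\|_d .
\end{equation}
We write $\theta$ for the operator norm of $\Phi$ with respect to $\|\cdot\|_F$. By \eqref{eq:dnorm}, $\theta\le\sqrt{\kappa_0}\,\kappa_H^2$. If $M=2$, the two norms coincide and $\theta\le\kappa_H^2$.

\subsection{Assumptions}

The assumptions are those of \citet{fan}, whose $p_{\max}$ is our $p$. The numbers $c_0,\dots,c_4,b_1,b_2$ are positive absolute constants.

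\medskip\noindent
\textbf{(A1).} $\cL_1\cap\cL_2=\{0\}$, that is, $\kappa_H<1$.

\smallskip\noindent
\textbf{(A2).} $KM\le c_0\dot K$.

\smallskip\noindent
\textbf{(A3).} $c_1L/M\le L_m\le c_2L/M$ and $c_3n/K_m\le n_{m,k}\le c_4n/K_m$ for all $m$ and $k$.

\smallskip\noindent
\textbf{(A4).} $B_m=pB_m^0$, where $p\in(0,1]$, the entries of $B_m^0$ are at most one, $\sigma_{K_m}(B_m^0)\ge b_1$ and $\|B_m^0\|_F\ge b_2K_m$.

\medskip\noindent
Below, an absolute constant may depend on these numbers and on nothing else.

\subsection{Convergence of ALMA}

Put $p^*=p\,n\min(n,L)$ and
\[
\tb=\kappa_0^{3/2}\left(\sqrt{\frac{M^3\log N}{p\,n^2}}+\frac{\dot K^2\log N}{p^*}\right).
\]

\begin{thm}\label{thm:main}
There are positive absolute constants $c,C_1,C_2,C_3$ with the following property. Let \textbf{(A1)}--\textbf{(A4)} hold, let $0<\gamma\le1-\kappa_H$ and $q=\kappa_H^2+\gamma/4$, and suppose that
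\begin{equation}\label{eq:sparse}
p\ge C_1\max\left(\frac{\kappa_0^8M^3\dot K^3\log N}{\gamma^4\,n\min(n,L)},\ \frac{\log N}{N}\right).
\end{equation}
Then, with probability at least $1-3/N-1/\log N$, for every $W^{(1)}\in\cO$ such that
\begin{equation}\label{eq:init}
\|W^{(1)}-W_*\|_F\le h=\frac{c\,\gamma}{\kappa_0^3\,\dot K\sqrt M},
\end{equation}
every $t\ge1$ and every $m$, one has
\begin{align}
\|E^{(t+1)}\|_d&\le q\,\|E^{(t)}\|_d+C_2\tb,\label{eq:a}\\
\|E^{(t+1)}\|_F&\le(\theta+\gamma/4)\,\|E^{(t)}\|_F+C_2\tb,\label{eq:b}\\
\|E^{(t)}\|_F\le\|E^{(t)}\|_d&\le q^{t-1}\|E^{(1)}\|_d+\frac{2C_2}{1-\kappa_H}\,\tb,\label{eq:c}\\
\|Q_m^{(t+1)}-Q_{*m}\|&\le2pn\sqrt L\,\|E^{(t)}\|_F+C_3\sqrt{pN\log N}.\label{eq:d}
\end{align}
\end{thm}

For comparison, Theorem~1 of \citet{fan} assumes \textbf{(A1)}--\textbf{(A4)}, that $\kappa_H$ is bounded away from one, that
\begin{equation}\label{eq:oldsparse}
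p\ge C_1\max\left(\frac{\kappa_0^{12}M^3\dot K^3\log^6N}{(1-\kappa_H)^4\,n\min(n,L)},\ \frac{\log N}{N}\right),
\end{equation}
and that $\|E^{(1)}\|_F$ is at most some positive function $h(M,\dot K,\kappa_0)$. With
\[
q_0=\frac{1+\kappa_H}{2},\qquad
\beta_{n,L}=\sqrt{M^3\kappa_0^5}\,\left(\frac1{n\sqrt p}+\frac{\dot K^2}{p^*}\right)\log^2N,
\]
its printed conclusions are that, with probability $1-o(1)$,
\begin{align}
\|E^{(t+1)}\|_F&\le q_0\|E^{(t)}\|_F+C_2\beta_{n,L},\tag{F1}\label{F1}\\
\|E^{(t)}\|_F&\le q_0^{t-1}\|E^{(1)}\|_F+2C_2\beta_{n,L}/(1-\kappa_H),\tag{F2}\label{F2}\\
\|\widetilde W-W_*\|_F&\le2C_2\beta_{n,L}/(1-\kappa_H)\quad\text{if }\widetilde W=\lim_{t\to\infty}W^{(t)},\tag{F3}\label{F3}\\
\|Q_m^{(t)}-Q_{*m}\|&\le2pn\sqrt L\,\|E^{(t)}\|_F+C_3\sqrt{pN}\log N.\tag{F4}\label{F4}
\end{align}
Their proof derives the contraction in the norm $\|\cdot\|_d$ (see their Lemma~2 and Theorem~3). It derives \eqref{F4} for the tensor computed from $W^{(t)}$, whose index in \eqref{eq:alma} is $t+1$. The next corollary recovers these statements.

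\begin{cor}\label{cor:main}
Assume \textbf{(A1)}--\textbf{(A4)}, \eqref{eq:oldsparse} and \eqref{eq:init}, where $\gamma>0$ is a fixed lower bound for $1-\kappa_H$, so that $h$ is a function of $M,\dot K,\kappa_0$. With probability $1-o(1)$ as $n,L\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] \eqref{F1} and \eqref{F2} hold in the norm $\|\cdot\|_d$, \eqref{F3} holds as printed, and \eqref{F4} holds with $Q_m^{(t+1)}$ on the left.
\item[(b)] \eqref{F2} holds as printed for $t\ge1+2\log(\kappa_0)/(1-\kappa_H)$. It holds for all $t$ if its first term is multiplied by $\sqrt{\kappa_0}$.
\item[(c)] \eqref{F1} and \eqref{F2} hold as printed for all $t$ if $\theta\le q_0-\gamma/4$, in particular if $M=2$ or $\kappa_0\kappa_H^2\le1$.
\end{enumerate}
\end{cor}

\begin{rem}[Limits]
The bound \eqref{F3} is conditional on the existence of the limit. Inequality \eqref{eq:c} gives it for every limit point of the iterates. When both sequences in \eqref{eq:alma} converge, the shift of the index disappears, and \eqref{eq:d} gives \eqref{F4} for the limits.
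\end{rem}

\noindent
\textbf{Sketch of the proof.}
Step~1 records one deterministic lemma for each half of \eqref{eq:alma}. Step~2 bounds the noise on an event that does not involve the iterates. Step~3 shows that on this event one iteration maps the error $E$ to $W_*\Phi(Y_E)$, up to a term quadratic in $E$ and a noise term. Step~4 concludes by \eqref{eq:dnorm} and induction.

\subsection{Discussion of theoretical guarantees}

The changes of norm and index in Corollary~\ref{cor:main}(a) cannot be avoided.

\begin{prop}\label{prop:example}
There is a sequence of models with $M=3$, $K_m=2$, $p=1$ and $L=n\to\infty$ that satisfies \textbf{(A1)}--\textbf{(A4)} with constant $\kappa_0$ and $\kappa_H$, and has the following property. For every $h>0$ and all constants $C_2,C_3$, each of the following occurs with probability $1-o(1)$ for some deterministic $W^{(1)}\in\cO$ with $\|E^{(1)}\|_F\le h$:
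\begin{enumerate}
\item[(a)] $\|E^{(2)}\|_F\ge1.05\,\|E^{(1)}\|_F$, \eqref{F1} fails at $t=1$, and \eqref{F2} fails at $t=2$;
\item[(b)] \eqref{F4} fails at $t=2$.
\end{enumerate}
\end{prop}

These models satisfy \eqref{eq:oldsparse} for large $n$. The proposition is not used in the proof of Theorem~\ref{thm:main}.

\section{Comparison with existing results}\label{sec:comparison}

The plan of comparing ALMA with the linear map \eqref{eq:Phi} is due to \citet{fan}. It parallels the theory of alternating projections on manifolds, where the angle between the tangent spaces governs the rate \citep{lewis,andersson}. Our argument differs from that of \citet{fan} in three places.

\emph{The noise.} They bound $\cD w$, for a column $w$ of the current iterate, by the spectral norm of the noise tensor. This norm then enters the final error and must be known almost sharply. That is the theorem of \citet{zhou}, proved by a tensor version of the Kahn--Szemer\'edi method. We write $\cD w=\cD w_*+\cD(w-w_*)$, where $w_*$ is the true column. The first term is a single random matrix. In the truncation remainder, the second term joins the part that is quadratic in the error, so a crude bound suffices.

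\emph{The Procrustes step.} They pass through an intermediate noiseless iterate and use four auxiliary results, their Lemmas~5--8. We apply Lemma~\ref{lem:polar} once. Bounds of this kind for the polar factor are classical \citep{li}, and our proof of the lemma is the usual comparison of objective values. The use of the matrix exponential to produce a nearby orthogonal matrix is taken from the proof of their Lemma~7.

\emph{The truncation step.} First-order expansions of the truncated singular value decomposition are known; see \citet{vu}. The Schur complement formula that we use also appears in Lemma~9 of \citet{fan}. Our Lemma~\ref{lem:trunc} measures the remainder with a mixed norm that costs no factor of the rank. This keeps the crude noise bound sufficient when the numbers of communities grow.

As a by-product, $\kappa_0^{12}\log^6N$ in the sparsity condition becomes $\kappa_0^8\log N$, the error term satisfies $\tb\le\beta_{n,L}/(\kappa_0\log N)$, and the contraction factor can be taken arbitrarily close to $\kappa_H^2$. Our failure probability is $o(1)$, as the original theorem requires, but it decays only like $1/\log N$ because one term is bounded by Markov's inequality.

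\section{Appendix}\label{sec:appendix}

\subsection{Proof of Theorem~\ref{thm:main}}

We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$ that does not depend on $C_1$. The constant $C_1\ge1$ is taken sufficiently large. Put
\[
\rho=pn\sqrt L,\qquad s=\min_m\sigma_{K_m}(Q_{*m}).
\]
Since $\sum_m\|Q_{*m}\|_F^2\le\rho^2$, we have $\|G\|\le\rho^2$, $\|\cP u\|_F\le\rho\|u\|$ and $s\le\rho$. By \textbf{(A3)} and \textbf{(A4)}, $\sigma_{K_m}(Q_{*m})\ge\sqrt{L_m}\,(c_3n/K_m)\,pb_1$ and $\kappa_0\sigma^2=\|G\|\ge\|Q_{*1}\|_F^2\ge L_1(c_3npb_2)^2$. Therefore
\begin{equation}\label{eq:signal}
\rho/s\lesssim K\sqrt M,\qquad \rho^2/\sigma^2\lesssim\kappa_0M .
\end{equation}

\subsubsection{Step 1: Deterministic analysis of the two projections}

For $B\in\Sym_n$, let $\|B\|_{(m)}=\max(\|B\|,\|T_mB\|_F)$. This is a norm, and it is at most $\|B\|_F$. Lemmas~\ref{lem:trunc}--\ref{lem:noise} are proved in Section~\ref{sec:aux}.

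\begin{lem}\label{lem:trunc}
Let $\Xi\in\Sym_n$ satisfy $\|\Xi\|_{(m)}\le s/4$, and let $R=\Pi_{K_m}(Q_{*m}+\Xi)$. Then $\|R-Q_{*m}\|\le2\|\Xi\|$ and, for all $B\in\Sym_n$,
\[
\big|\langle B,\,R-T_m(Q_{*m}+\Xi)\rangle\big|\le6\,\|B\|_{(m)}\,\|\Xi\|_{(m)}^2/s .
\]
\end{lem}

\begin{lem}\label{lem:polar}
Let $V\in\cO$, and let $S\in\Sym_M$ satisfy $S\succeq\mu I$ with $\mu>0$. Then, for all $X\in\R^{L\times M}$,
\[
\|\Pi_o(X)-V\|_F\le2\,\|X-VS\|_F/\mu .
\]
\end{lem}

\subsubsection{Step 2: Probabilistic estimation}

\begin{lem}\label{lem:noise}
Under \eqref{eq:sparse}, there are a number $\delta\lesssim\sqrt{pN\log N}$ and an event $\Omega$ of probability at least $1-3/N-1/\log N$ on which, for all $m$ and all $u\in\R^L$,
\begin{align*}
&\text{(a)}\ \ \|\cD W_*e_m\|\le\delta, &&\text{(b)}\ \ \|T_m\cD u\|_F\le\sqrt K\,\delta\,\|u\|,\\
&\text{(c)}\ \ \|\cD u\|\le\rho\|u\|/8, &&\text{(d)}\ \ \textstyle\sum_m\|\cD^*T_m\cQ\|_F^2\lesssim\rho^2pLM\log N .
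\end{align*}
\end{lem}

We have $pN/\rho^2\le2/p^*$. By \eqref{eq:signal} and \eqref{eq:sparse}, it follows that $K\delta^2/s^2\lesssim K^3M\log(N)/p^*\le1/C_1$. Thus
\begin{equation}\label{eq:delta}
\delta^2/\rho^2\lesssim\log(N)/p^*,\qquad \sqrt K\,\delta\le s/8 .
\end{equation}

\subsubsection{Step 3: One iteration of ALMA}

Put $a=\kappa_0^2\dot K\sqrt M$ and $\eta=\tb/\sqrt{\kappa_0}$.

\begin{lem}\label{lem:step}
There is an absolute constant $C_4$, independent of $C_1$, for which the following holds on $\Omega$. Let $W\in\cO$, $E=W-W_*$ and $x=\|E\|_F\le1/(C_4a)$. If one iteration of \eqref{eq:alma} from $W$ produces $R_1,\dots,R_M$ and $W^+$, then
\[
\|R_m-Q_{*m}\|\le2\rho x+2\delta,\qquad
\|W^+-W_*-W_*\Phi(Y_E)\|_F\le C_4(ax^2+\eta).
\]
\end{lem}

\begin{proof}
By \eqref{eq:signal}, a large $C_4$ ensures that $x\le s/(16\rho)$ and $x\le1/(4\kappa_0^{3/2})$. Write $Y=Y_E$ and $w_m=We_m$. The identity $W^TW=I$ gives
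\begin{equation}\label{eq:skew}
W_*^TE=Y-E^TE/2 .
\end{equation}

\emph{The truncation step.} Let $\Xi_m=\cA w_m-Q_{*m}=\cA Ee_m+\cD W_*e_m$. By Lemma~\ref{lem:noise}(a)--(c) and \eqref{eq:delta},
\[
\|\cA u\|_{(m)}\le2\rho\|u\|\quad\text{for all }u,\qquad
\|\Xi_m\|_{(m)}\le2\rho\|Ee_m\|+\sqrt K\,\delta\le s/4 .
\]
So Lemma~\ref{lem:trunc} applies to $\Xi_m$. Skew-symmetry gives $\|Ye_m\|\le\|Y\|_F/\sqrt2\le x/\sqrt2$. Hence, by \eqref{eq:skew},
\[
\|\Xi_m\|\le\rho\|W_*^TEe_m\|+\rho x/8+\delta\le\rho x\big(2^{-1/2}+x/2+1/8\big)+\delta\le\rho x+\delta,
\]
and the first claim follows.

Next, $W^+=\Pi_o(X)$, where $X$ has columns $\cA^*R_m$. Let $G_m=\cQ^*T_m\cQ$, so that $0\preceq G_m\preceq G$ and $G_me_m=Ge_m$. Let $H$ be the matrix with columns $G_mYe_m$. Then
\begin{align*}
\|\cA^*R_m-\cA^*T_m\cA w_m\|&\le12\rho\,\|\Xi_m\|_{(m)}^2/s,\\
\|\cA^*T_m\cA w_m-\cP^*T_m\cP w_m\|&\le2\|\cD^*T_m\cQ\|_F+K\delta^2,\\
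\|\cP^*T_m\cP w_m-W_*(G+H)e_m\|&\le\rho^2\|E^TEe_m\|/2 .
\end{align*}
The first line is Lemma~\ref{lem:trunc} with $B=\cA u$, maximized over unit vectors $u$. The second follows by expanding $\cA=\cQ W_*^T+\cD$ and using Lemma~\ref{lem:noise}(b). The third follows from $\cP^*T_m\cP=W_*G_mW_*^T$ and \eqref{eq:skew}. Adding the three lines and taking the Euclidean norm over $m$, we get from Lemma~\ref{lem:noise}(d) and $s\le\rho$ that
\[
\|X-W_*(G+H)\|_F\lesssim\frac\rho s\big(\rho^2x^2+\sqrt M\,K\delta^2\big)+\rho\sqrt{pLM\log N}.
\]
By \eqref{eq:signal}, \eqref{eq:delta} and \textbf{(A2)}, this becomes
\begin{equation}\label{eq:X}
\frac{\|X-W_*(G+H)\|_F}{\sigma^2}\lesssim
\kappa_0M\left(K\sqrt M\,x^2+\frac{K^2M\log N}{p^*}+\sqrt{\frac{M\log N}{pn^2}}\right)\lesssim ax^2+\eta .
\end{equation}

\emph{The Procrustes step.} Let $F=\Phi(Y)$. Taking the inner product of \eqref{eq:Phi} with $\bQ_*\times_1Y'$ gives $\langle GF,Y'\rangle=\langle H,Y'\rangle$ for all $Y'\in\Skew_M$. So $H-GF$ is symmetric. Since $GF-FG$ is symmetric, so is $S=H-FG$. Moreover,
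\[
\|F\|_F\le\sqrt{\kappa_0}\,x,\qquad \|H\|_F\le\kappa_0\sigma^2x,\qquad \|S\|_F\le2\kappa_0^{3/2}\sigma^2x\le\sigma^2/2,
\]
and therefore $G+S\succeq(\sigma^2/2)I$. As $F$ is skew-symmetric, $\exp(F)$ is orthogonal, $\|\exp(F)-I\|_F\le\|F\|_F$ and $\|\exp(F)-I-F\|_F\le\|F\|_F^2/2$. The matrix
\[
\exp(F)(G+S)-(G+H)=(\exp(F)-I-F)\,G+(\exp(F)-I)\,S
\]
thus has Frobenius norm at most $3\kappa_0^2\sigma^2x^2\le3a\sigma^2x^2$. Lemma~\ref{lem:polar} and \eqref{eq:X} now give
\[
\|W^+-W_*\exp(F)\|_F\le4\sigma^{-2}\,\|X-W_*\exp(F)(G+S)\|_F\lesssim ax^2+\eta .
\]
Replacing $\exp(F)$ by $I+F$ costs at most $\kappa_0x^2/2$. This proves the second claim.
\end{proof}

\subsubsection{Step 4: Induction}

Work on $\Omega$, and put $r=\gamma/(4C_4\sqrt{\kappa_0}\,a)$, $c=1/(4C_4)$ and $C_2=C_4$. By \eqref{eq:init} and \eqref{eq:dnorm}, $\|E^{(1)}\|_d\le r$. Suppose that $\|E^{(t)}\|_d\le r$. Then Lemma~\ref{lem:step} gives \eqref{eq:d} and
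\[
\sqrt{\kappa_0}\,\big\|E^{(t+1)}-W_*\Phi(Y_{E^{(t)}})\big\|_F\le\frac\gamma4\,\|E^{(t)}\|_F+C_2\tb .
\]
This implies \eqref{eq:a} by \eqref{eq:dnorm}, and \eqref{eq:b} by the definition of $\theta$. Since $pn^2\ge p^*$ and $M\le\dot K$, condition \eqref{eq:sparse} yields
\[
\sqrt{\kappa_0}\,a\,\tb\le\sqrt{\frac{\kappa_0^8M^4\dot K^2\log N}{p^*}}+\frac{\kappa_0^4\sqrt M\,\dot K^3\log N}{p^*}\le\frac{2\gamma^2}{\sqrt{C_1}} .
\]
So $C_2\tb\le\gamma r/2$ for large $C_1$. As $1-q\ge(1-\kappa_H)/2\ge\gamma/2$, inequality \eqref{eq:a} gives $\|E^{(t+1)}\|_d\le r$, which closes the induction. Iterating \eqref{eq:a} gives \eqref{eq:c}. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

Condition \eqref{eq:oldsparse} implies \eqref{eq:sparse} once $\log^5N\ge\gamma^{-4}$. Also, $\tb\le\beta_{n,L}$ and
\[
q\le q_0-(1-\kappa_H)/4\le q_0\exp\big(-(1-\kappa_H)/4\big).
\]
Part (a) follows from \eqref{eq:a}, \eqref{eq:c} and \eqref{eq:d}. Part (b) follows from \eqref{eq:c} and \eqref{eq:dnorm}, because $\sqrt{\kappa_0}\,q^{t-1}\le q_0^{t-1}$ in the stated range of $t$. Part (c) follows from \eqref{eq:b}; in both special cases, $\theta\le\kappa_H\le q_0-\gamma/4$. \qed

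\subsection{Proofs of auxiliary lemmas and Proposition~\ref{prop:example}}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Write $Q,U,T,\Pi^\perp$ for $Q_{*m},U_m,T_m,\Pi_m^\perp$, and let $\nu=\|\Xi\|_{(m)}$. For symmetric $B$, one has $\|U^TB\|_F\le\|TB\|_F\le\sqrt2\,\|U^TB\|_F$.

By Weyl's inequality, $\sigma_{K_m+1}(Q+\Xi)\le\|\Xi\|<\sigma_{K_m}(Q+\Xi)$. So $R$ keeps the $K_m$ eigenvalues of largest modulus, and the residual $Z=Q+\Xi-R$ is symmetric, with $RZ=0$ and $\|Z\|\le\|\Xi\|$. Hence $D=R-Q=\Xi-Z$ satisfies $\|D\|\le2\|\Xi\|$.

The relation $RZ=0$ gives $(U^TQU)\,U^TZ=-U^TDZ$, so $\|U^TZ\|_F\le\|U^TD\|_F\,\nu/s$. It follows that $\|U^TD\|_F\le\nu+\|U^TD\|_F/4$. Therefore
\[
\|U^TD\|_F\le4\nu/3,\qquad \|TZ\|_F\le2\nu^2/s .
\]
The singular values of $U^TRU$ are at least $s-2\nu\ge s/2$, and $R$ has rank at most $K_m$. So the Schur complement of this block vanishes, which means that
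\[
\Pi^\perp R\,\Pi^\perp=\Pi^\perp DU\,(U^TRU)^{-1}\,U^TD\,\Pi^\perp .
\]
The nuclear norm of this matrix is at most $(2/s)\|U^TD\|_F^2\le4\nu^2/s$. Finally, $R-T(Q+\Xi)=\Pi^\perp R\,\Pi^\perp-TZ$. Its inner product with $B$ is at most $(4\|B\|+2\|TB\|_F)\,\nu^2/s$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polar}]
Let $D=\Pi_o(X)-V$. Both $V$ and $V+D$ lie in $\cO$, so $V^TD+D^TV=-D^TD$. By the optimality of $\Pi_o(X)$,
\[
0\le\langle X,D\rangle=\langle X-VS,D\rangle-\tfrac12\Tr(SD^TD)\le\|X-VS\|_F\|D\|_F-\tfrac\mu2\|D\|_F^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We use the matrix Bernstein inequality \citep[Theorem~1.6]{tropp}. Let $Z$ be a sum of independent centered $d_1\times d_2$ matrices, each of norm at most $b$, and let $v\ge\max(\|\EE ZZ^T\|,\|\EE Z^TZ\|)$. Then, for all $z\ge0$,
\[
\Pr(\|Z\|\ge z)\le(d_1+d_2)\exp\left(-\frac{z^2/2}{v+bz/3}\right).
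\]
Below, $b\le2$ and $d_1+d_2\le N^2$. Since $\log N\le pN$, we obtain $\|Z\|\lesssim\sqrt{(v+pN)\log N}$ with probability at least $1-N^{-2}$.

Write $\Delta_l=\cD e_l=\sum_{i\le j}\Delta_l(i,j)J_{ij}$, where $J_{ij}$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. The coefficients are independent, centered and bounded by one, and their variances are at most $p$. In particular,
\begin{equation}\label{eq:var}
\EE\langle\Delta_l,B\rangle^2\le2p\|B\|_F^2,\qquad B\in\Sym_n .
\end{equation}
For a fixed unit vector $u$, take $Z=\cD u$. Since $\sum_{i\le j}J_{ij}^2=nI$, we may take $v=pn$, and we get
\begin{equation}\label{eq:B1}
\|\cD u\|\lesssim\sqrt{pN\log N}.
\end{equation}
For a fixed orthogonal projection $T$ of rank $k$ on $\Sym_n$, take for $Z$ the $n^2\times L$ matrix of $T\cD$, that is, $Z=\sum_{l}\sum_{i\le j}\Delta_l(i,j)\,\mathrm{vec}(TJ_{ij})\,e_l^T$. By \eqref{eq:var}, $\EE ZZ^T\preceq2pL\,I$ and $\EE Z^TZ=\diag(\EE\|T\Delta_l\|_F^2)\preceq2pk\,I$. Hence
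\begin{equation}\label{eq:B2}
\|T\cD u\|_F\lesssim\sqrt{p(k+N)\log N}\;\|u\|\qquad\text{for all }u\in\R^L .
\end{equation}

Apply \eqref{eq:B1} to the vectors $W_*e_m$ and $e_l$. Apply \eqref{eq:B2} to the identity and to each $T_m$, whose rank is at most $nK$ because $T_mB$ is determined by $BU_m$. These are at most $3N$ applications, so they all hold with probability at least $1-3/N$. They give (a) and (b). They also give, for every unit vector $u$,
\begin{align*}
\|\cD u\|^2&\le L\max_l\|\Delta_l\|^2\lesssim pLn\log N=\rho^2\,\frac{\log N}{pn}&&\text{if }L\le n,\\
\|\cD u\|^2&\le\|\cD u\|_F^2\lesssim p(n^2+L)\log N=\rho^2\left(\frac{\log N}{pL}+\frac{\log N}{pn^2}\right)&&\text{if }L>n .
\end{align*}
In both cases \eqref{eq:sparse} shows that $\|\cD u\|^2\lesssim\rho^2/C_1$, which proves (c). Finally, by \eqref{eq:var},
\[
\EE\sum_m\|\cD^*T_m\cQ\|_F^2=\sum_{m,j,l}\EE\langle\Delta_l,T_mQ_{*j}\rangle^2\le2pLM\rho^2 .
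\]
By Markov's inequality, (d) fails with probability at most $1/\log N$.
\end{proof}

\begin{rem}[Networks without loops]\label{rem:loops}
If the diagonals of the $A_l$ are set to zero, then $\cD u$ gains the deterministic term $-\diag(\cP u)$, whose norm is at most $p\sqrt L\|u\|=\rho\|u\|/n$. Since $T_mB$ has rank at most $2K$ and $n^2\ge C_1$, this term only changes the constants in the proof of (a)--(c). The matrix $U_mU_m^T$ averages over communities, so the entries of $T_mQ_{*j}$ are at most $3p\sqrt{L_j}$ in absolute value. The sum in (d), computed for the new term, is therefore at most $9p^2LM\rho^2$. Thus Lemma~\ref{lem:noise} and Theorem~\ref{thm:main} remain valid.
\end{rem}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $L=n$ be a multiple of $12$. Take orthonormal vectors $u_0,\dots,u_3\in\R^n$ with entries $\pm n^{-1/2}$, where $u_0$ is constant. Let $(g_1,g_2,g_3)=(1,1,3)$. Group $m$ has $L/3$ layers and two communities, given by the signs of $u_m$. Its connection probabilities are $(4+g_m)/8$ within the communities and $(4-g_m)/8$ between them. Then \textbf{(A2)}--\textbf{(A4)} hold with $p=1$. With $\omega=n\sqrt{L/3}/8$ and $\one=(1,1,1)^T$,
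\[
Q_{*m}=\omega\,(4u_0u_0^T+g_mu_mu_m^T),\qquad G=\omega^2\big(16\cdot\one\one^T+\diag(g_m^2)\big).
\]
The map $T_m$ fixes $u_0u_0^T$ and annihilates $u_ju_j^T$ for $j\notin\{0,m\}$. Identify $Y\in\Skew_3$ with the vector $y\in\R^3$ such that $Yz=y\times z$ for all $z$. Then $\|Y\|_F=\sqrt2\,\|y\|$ and
\[
\|P_{\cL_1}(\bQ_*\times_1Y)\|_F^2=\omega^2\,y^T\Lambda y,\qquad
\|\bQ_*\times_1Y\|_F^2=\omega^2\,y^T(\Lambda+\Gamma)y,
\]
where $\Lambda=16(3I-\one\one^T)$ and $\Gamma=\diag(10,10,2)$. So $\Phi$ acts as $(\Lambda+\Gamma)^{-1}\Lambda$, the numbers $\kappa_0$ and $\kappa_H<1$ do not depend on $n$, and $\beta_{n,L}\to0$. We work on $\Omega$ and start from $W^{(1)}=W_*\exp(\tau Y)$, where $\tau>0$ is small and does not depend on $n$.

(a) Take $y=(1,1,-2)^T$ and $y'=(1,1,-10)^T$. Then $\Lambda y=48y$ and $(\Lambda+\Gamma)y'=186y$, so $\Phi$ maps $y$ to $(8/31)y'$. Hence
\[
\|\Phi(Y)\|_F/\|Y\|_F=8\sqrt{17}/31>1.06 .
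\]
We have $E^{(1)}=\tau W_*Y+O(\tau^2)$, and Lemma~\ref{lem:step} gives $E^{(2)}=\tau W_*\Phi(Y)+O(\tau^2)+o(1)$ in the Frobenius norm. So $\|E^{(2)}\|_F\ge1.05\,\|E^{(1)}\|_F$ for small $\tau$ and large $n$. Since $\|E^{(1)}\|_F$ is a positive constant, $q_0<1$ and $\beta_{n,L}\to0$, both \eqref{F1} and \eqref{F2} fail.

(b) Take $y=\one$. The rotation $V=\exp(\tau Y)$ fixes $\one$, and its diagonal entries have a common value $v<1$, close to one. Thus
\[
\cP W^{(1)}e_m=\omega\Big(4u_0u_0^T+\sum_{j=1}^3V(j,m)\,g_ju_ju_j^T\Big).
\]
For small $\tau$, the best rank-two approximation of this matrix is $R_m=\omega(4u_0u_0^T+vg_mu_mu_m^T)$, and the gap to the remaining singular values is at least $\omega/2$. By \eqref{eq:B2}, $\|\cD u\|_F=o(\omega)$ uniformly over unit vectors $u$. The Davis--Kahan theorem bounds the change of a spectral projection by a constant times the ratio of the perturbation to the gap \citep{davis}. It gives $\|Q_m^{(2)}-R_m\|_F=o(\omega)$, since both matrices have rank at most two. The input of the Procrustes step is therefore
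\[
\omega^2\,W_*\big(16\cdot\one\one^T+v\,\diag(g_m^2)\big)+o(\omega^2),
\]
and Lemma~\ref{lem:polar} gives $\|E^{(2)}\|_F=o(1)$. At $t=2$, the right side of \eqref{F4} is then $o(\omega)$, while the left side is $(1-v)g_m\omega+o(\omega)$.
\end{proof}

\end{document}
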